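# Absorbed outliers in the robust estimation of covariate-specific ROC curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators of the covariate-specific ROC curve fit a regression with a bounded loss and then discard large residuals. Whether this removes bad leverage points is studied for MM-estimators on bases of growing dimension, in a functional linear model with symmetric unimodal errors and covariates that satisfy a small-ball condition. For gross outliers whose size diverges slowly enough and whose proportion is below the nominal breakdown point, the limit of the weighted residual distribution is obtained exactly. A fraction $\tau$ of the outliers, which does not depend on the loss, is *absorbed*: these points are fitted and keep full weight, while predictions at clean curves remain consistent. For bad leverage curves in the Cameron–Martin space $\tau=0$, and the case $\tau=1$ is characterized. It follows that the slope estimator has asymptotic breakdown point zero when the covariance operator is injective. Absorption can also help. If the clean curves are smoother than Brownian motion, the ROC estimator with diverging cut-offs stays consistent at clean curves when any proportion below one of the covariates is recorded with spurious jumps. Among fractional Brownian motions, Hurst index $1/2$ is the exact threshold for the absorption of randomly located jumps.

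*MSC:* 62F35, 62G35. *Keywords:* Functional covariates, Leverage points, MM-estimators, ROC curves.

## 1. Introduction

The ROC curve describes how well a continuous marker separates a diseased population from a healthy one. When the marker depends on covariates, the induced methodology fits a regression in each population and combines the two residual distributions into a covariate-specific curve; see Pepe (2003). Inácio et al. (2012) carried this approach over to functional covariates.

Robust versions were proposed by Inácio et al. (2021) and Bianco et al. (2022) and, for functional covariates, by Bianco and Boente (2023). The last procedure computes an MM-estimator on a spline basis and gives weight zero to large residuals. Its authors prove consistency on clean samples and illustrate its stability by simulation. They advise against deleting atypical curves beforehand, by analogy with multiple regression, where a bounded loss keeps good leverage points and exposes bad ones through their residuals.

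We ask whether that analogy holds. *Does a bad leverage curve receive a large residual, and what does the ROC estimator converge to if it does not?*

In infinite dimension the slope can move in directions that clean curves barely detect, and the estimator may use them to fit outliers at no cost. We measure this possibility by an index $\tau\in[0,1]$. Under the assumptions of Section 3, which allow any Gaussian covariate and the bisquare loss, we obtain three groups of results.

First, for outliers of slowly diverging size, in a proportion below the nominal breakdown point, $\tau$ is exactly the fraction retained, and it determines the limit of the weighted residual distribution. Both contaminations simulated by Bianco and Boente (2023) have $\tau=0$. An arbitrarily small change in their outlying curves gives $\tau=1$.

Second, we characterize the case $\tau=1$ and compute the index for jumps and peaks at random locations. Here there is a continuum of outlying shapes, and absorption can rely on the boundedness of the loss: the estimator gives up a vanishing fraction of the outliers in order to fit all the others. For jumps, the threshold is the regularity of Brownian motion.

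Third, if the curves are corrupted and the markers are not, absorption repairs the data. For covariates smoother than Brownian motion, the unmodified ROC estimator tolerates spurious jumps in any proportion below one of the curves.

Section 2 describes the estimator and related work. Section 3 gives the general results, and Section 4 treats jumps and peaks. Section 5 contains some final comments. All proofs are in the Appendix.

## 2. The ROC curve and its robust estimator

### 2.1. Definitions and notation

For the diseased and healthy populations, $j=D,H$, consider the model
$$Y_j=\mu_j(V_j)+U_j,\qquad \mu_j(v)=\alpha_{0,j}+\langle v,\beta_{0,j}\rangle, \tag{1}$$
where $\beta_{0,j}\in L^2=L^2(0,1)$ and $U_j\sim F_j$ is independent of $V_j$. For simplicity, both covariates have the law of a centred element $V$ with $\mathbb E\|V\|^2<\infty$ and covariance operator $\Gamma\neq0$. The conditional ROC curve is
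$$\mathrm{ROC}_v(p)=1-F_D\big(\mu_H(v)-\mu_D(v)+F_H^{-1}(1-p)\big). \tag{2}$$
Its integral is the area under the curve, and $\sup_p\{\mathrm{ROC}_v(p)-p\}$ is the Youden index.

Write $\|h\|_\Gamma^2=\mathbb E\langle V,h\rangle^2$. The Cameron–Martin space $\mathcal K=\Gamma^{1/2}(L^2)$ consists of those $v$ for which
$$\|v\|_{\mathcal K}=\sup\{\langle v,h\rangle:\|h\|_\Gamma\le1\}<\infty .$$
Since $\Gamma$ is compact, $\mathcal K\ne L^2$.

We drop $j$ when dealing with one sample. The $n$ observations are independent. Each follows (1) with probability $1-\varepsilon$, and with probability $\varepsilon\in(0,1)$ it is distributed as $(Y^*,V^*)$, where
$$Y^*=\mu(V^*)+\kappa_nC+U^*. \tag{3}$$
The pair $(V^*,C)\in L^2\times\mathbb R$ has an arbitrary law, $U^*\sim F^*$ is independent of it, and the numbers $\kappa_n\ge1$ set the size of the outliers.

Good leverage points have $C=0$ and bad ones have $C\ne0$. With $\kappa_n=1$ and $U^*=0$, every fixed contamination has the form (3). A clean sample corresponds to $C=0$ with $(V^*,U^*)$ distributed as $(V,U)$.

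### 2.2. Estimation

Let $r_i(\alpha,\beta)=y_i-\alpha-\langle V_i,\beta\rangle$ and fix $b\in(0,1)$. For a finite-dimensional subspace $S\subset L^2$, the S-scale is
$$\widehat\sigma_S=\inf\Big\{s>0:\ \inf_{\alpha\in\mathbb R,\,\beta\in S}\sum_{i=1}^n\rho_0\big(r_i(\alpha,\beta)/s\big)\le b\,(n-\dim S-1)\Big\}.$$
The MM-estimator $(\widehat\alpha_S,\widehat\beta_S)$ of Yohai (1987) minimizes $\sum_i\rho_1(r_i(\alpha,\beta)/\widehat\sigma_S)$ globally over $\mathbb R\times S$. Minimization up to an additive error of one suffices. In fixed dimension its asymptotic breakdown point is $\min(b,1-b)$.

The space is chosen from a deterministic list, possibly with a single element, by minimizing the robust information criterion of Boente et al. (2020),
$$\log\Big\{\widehat\sigma_S^2\sum_{i=1}^n\rho_1\big(r_i(\widehat\alpha_S,\widehat\beta_S)/\widehat\sigma_S\big)\Big\}+(\dim S+1)\frac{\log n}{n}. \tag{4}$$
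Denote the resulting estimators by $\widehat\alpha,\widehat\beta,\widehat\sigma$ and the residuals by $\widehat r_i$. Given a possibly random cut-off $\gamma_n$, put
$$\widehat F(t)=\frac{\sum_iw_i\,\mathbb I_{\{\widehat r_i\le t\}}}{\sum_iw_i},\qquad w_i=w\Big(\frac{\widehat r_i}{\gamma_n\widehat\sigma}\Big).$$
Substituting $\widehat\mu_j(v)=\widehat\alpha_j+\langle v,\widehat\beta_j\rangle$ and $\widehat F_j$ in (2) gives $\widehat{\mathrm{ROC}}_v$. This is the estimator of Bianco and Boente (2023) for model (1), written with unstandardized residuals.

### 2.3. Earlier work on leverage

The distinction between good and bad leverage points is discussed by Rousseeuw and van Zomeren (1990). In fixed dimension, outliers that are fitted exactly as their leverage tends to infinity underlie the maximum bias calculations of Martin et al. (1989) and Berrendero et al. (2007). Rocke (1996) showed that S-estimators of multivariate location and shape may fail to reject distant points in high dimension.

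For functional regression, Maronna and Yohai (2013) proposed spline MM-estimators, and Boente et al. (2020) obtained consistency and rates on clean samples. Kalogridis and Van Aelst (2019) derived an influence function for a fixed number of principal components and found that only good leverage points affect their estimator. The recent theory of Mutis et al. (2026) also fixes the truncation level. We know of no earlier determination of the limit of these estimators under a positive proportion of outlying curves as the dimension grows.

A single shift outside $\mathcal K$ can be detected perfectly by linear functionals. This is the basis of near-perfect classification (Delaigle and Hall, 2012; Berrendero et al., 2018), and Proposition 1(b) below uses the same fact. It does not account for the randomly located shapes of Section 4, whose mean may belong to $\mathcal K$.

## 3. Absorbed outliers

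Define the **absorption index** of the contamination by
$$\tau=\lim_{\delta\downarrow0}\ \sup\big\{\mathbb P(|C-\langle V^*,h\rangle|\le\delta):\ h\in L^2,\ \|h\|_\Gamma\le\delta\big\}. \tag{5}$$
It depends only on $\Gamma$ and the law of $(V^*,C)$. We use the following assumptions.

- **A1** As $t\downarrow0$, $\ \sup\{\mathbb P(|a+\langle V,h\rangle|\le t):a\in\mathbb R,\ \|h\|_\Gamma=1\}\to0$.
- **A2** $F$ has an even density that is strictly decreasing on $(0,\infty)$. Either $F^*$ has such a density too, or $U^*=0$.
- **A3** The functions $\rho_0,\rho_1$ are continuous, even and non-decreasing on $[0,\infty)$. They vanish only at zero and have supremum one. Moreover, $\rho_1\le\rho_0$, and $\rho_1(u)/u^2$ is non-increasing on $(0,\infty)$.
- **A4** The list has at most $n$ spaces, of dimension at most $d_n$, with $d_n\log n=o(n)$. Their union $\mathcal S_n$ satisfies $\inf_{\beta\in\mathcal S_n}\|\beta-h\|\to0$ for every $h\in L^2$.
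- **A5** The function $w$ is even, non-increasing on $[0,\infty)$ and continuous at zero, with $w(0)=1$ and $w(u)=0$ for $u>1$. Also, $\gamma_n\to\infty$ almost surely.

Every Gaussian $V$ satisfies A1. The usual pair of bisquare functions satisfies A3, and hard rejection weights are allowed by A5.

### 3.1. The limit of the estimators

**Theorem 1.** *Assume A1 to A5. There is a deterministic sequence $1\le\bar\kappa_n\to\infty$ with the following property. Suppose that $\kappa_n\le\bar\kappa_n$ and that one of these conditions holds:*

*(R1) $\varepsilon<\min(b,1-b)$ and $\gamma_n/\kappa_n\to0$ almost surely;*

*(R2) $\tau=1$, and either $\varepsilon<\min(b,1-b)$ or $F^*$ is continuous.*

*Then, almost surely:*

*(a) $\widehat\alpha\to\alpha_0$, $\|\widehat\beta-\beta_0\|_\Gamma\to0$, and $\widehat\sigma$ converges to a positive constant;*

*(b) $n^{-1}\sum_iw_i\to1-\varepsilon+\varepsilon\tau$, and $\widehat F$ converges weakly to*
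$$F^\tau=\frac{(1-\varepsilon)F+\varepsilon\tau F^*}{1-\varepsilon+\varepsilon\tau};$$

*(c) if $\Gamma$ is injective and $\tau>\mathbb P(C=0)$, then $\|\widehat\beta\|/\kappa_n\to\infty$.*

*When $\tau=0$, the restriction $\kappa_n\le\bar\kappa_n$ is unnecessary.*

Under (R1), the cut-off would asymptotically remove all bad leverage points if the regression function were known. With the estimated function, a fraction $\tau$ of the outliers survives, and their shift $\kappa_nC$ vanishes from the residuals. Condition (R2) allows a fixed contamination and any diverging cut-off. The limit $F^\tau$ is then the same as if every leverage point were good.

Let $\mathrm{ROC}^\tau_v$ be the curve (2) with each $F_j$ replaced by $F_j^{\tau_j}$.

**Corollary 1.** *Suppose that both samples satisfy the conditions of Theorem 1, that $n_D,n_H\to\infty$, and that $F_D^{\tau_D}$ is continuous. Then, almost surely, for every $v\in\mathcal K$,*
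$$\sup_{0<p<1}\big|\widehat{\mathrm{ROC}}_v(p)-\mathrm{ROC}^\tau_v(p)\big|\to0 .$$
*The same convergence holds in probability when $v$ is a new, independent copy of $V$. In both cases the estimated area and Youden index converge to those of $\mathrm{ROC}^\tau_v$.*

For example, take a useless marker, with $\mu_D=\mu_H$ and $F_D=F_H$. Contaminate only the healthy sample, with $\tau=1$, $U^*=0$ and $\varepsilon<\min(b,1-b)$. The estimated Youden index then tends to $\varepsilon/2$, although its true value is zero.

### 3.2. Which outliers are absorbed

Write $V^*=ZV'+W_0+W$, where $V'$ has the law of $V$, $Z$ is a real random variable and $W_0\in\mathcal K$ almost surely. No independence is required, and the choice $W=V^*$ is always available.

**Proposition 1.**

*(a) The index is unchanged when $V^*$ is replaced by $W$ in (5). In particular, if $W=0$, then $\tau=\mathbb P(C=0)$.*

*(b) If $W$ is a fixed curve outside $\mathcal K$, then $\tau=\max_c\mathbb P(C=c)$.*

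*(c) In general, $\tau=1$ if and only if, for every $\delta>0$, there is an event $E$ with $\mathbb P(E)>1-\delta$, on which $\|W\|$ and $|C|$ are bounded, such that every square integrable random variable $\xi$ satisfies*
$$\mathbb E(\xi W\mathbb I_E)\in\mathcal K\quad\Longrightarrow\quad\mathbb E(\xi C\mathbb I_E)=0 .$$

By (a), amplitude outliers and outliers in finitely many principal components behave as in multiple regression. Part (c) identifies the only obstacle to complete absorption: a signed mixture of outlying shapes that belongs to $\mathcal K$ and carries a nonzero shift of the marker.

In the simulation of Bianco and Boente (2023), $\mathcal K$ is the span of five functions $\phi_1,\dots,\phi_5$. The outlying curves lie in this span and $C$ is a nonzero constant, so $\tau=0$. Adding any nonzero multiple of $\phi_6$ to those curves gives $\tau=1$.

Now take a point mass at $(y_0,v_0)$, with $v_0\notin\mathcal K$ and $y_0\ne\mu(v_0)$. It has $\tau=1$. If $\Gamma$ is injective, Theorem 1(c) gives $\|\widehat\beta\|\to\infty$ for every $0<\varepsilon<\min(b,1-b)$. Thus **the slope estimator has asymptotic breakdown point zero in $L^2$**, and one fixed contaminating point suffices. For Gaussian $V$, almost every clean trajectory can serve as $v_0$, because the squares of its standardized scores have infinite sum.

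## 4. Jumps and peaks at random locations

Consider outliers of the form
$$V^*=V'+W,\qquad W=\sum_{k=1}^MZ_k\,g_{T_k},\qquad C=\sum_{k=1}^MZ_k\,c(T_k). \tag{6}$$
Here $V'$ has the law of $V$, the number $M$ is random and finite, and $c$ is a Borel function. The amplitudes $Z_k\in\mathbb R$ and locations $T_k\in(0,1)$, $k\ge1$, are random. All these variables may be dependent. We study two families of shapes.

**Jumps.** Take $g_t=\mathbb I_{[t,1]}$. This includes the partial and rectangular peak contaminations of curves used by Sun and Genton (2011). The regularity of $V$ is measured by
$$\omega(u)^2=\sup_{|t-s|\le u}\mathbb E\{V(t)-V(s)\}^2 .$$
Fractional Brownian motion with Hurst index $\nu$ has $\omega(u)=u^\nu$.

**Peaks.** Regard $[0,1]$ as a circle and take $g_t=g(\cdot-t)$, where all Fourier coefficients $g^{(m)}$ of the profile $g\in L^2$ are nonzero. In this case we assume that $V$ is stationary on the circle, in the sense that $\|h\|_\Gamma^2=\sum_{m\in\mathbb Z}\lambda_m|h^{(m)}|^2$.

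**Theorem 2.** *Consider the contamination (6).*

*(a) We have $\tau=1$ in each of these cases:*

- *jumps, if $\omega(u)^2=o(u)$ as $u\downarrow0$;*
- *peaks, if the $T_k$ have densities and $\lambda_m/|g^{(m)}|^2\to0$ as $|m|\to\infty$.*

*(b) If the $T_k$ have densities, then $\tau=\mathbb P(C=0)$ in each of these cases:*

- *jumps, if $V$ is a fractional Brownian motion with $\nu\le1/2$;*
- *peaks, if $\inf_m\lambda_m/|g^{(m)}|^2>0$.*

*(c) For a single jump, with $V$ a Brownian motion and $C\neq0$ almost surely, $\tau$ is the mass of the singular part of the law of $T_1$.*

**Remark 1.** The bounded loss matters here. Let $V$ be a fractional Brownian motion with $\nu>1/2$. Take $W=\mathbb I_{[T,1]}$ and $C=1$, where $T$ has a density in $C_c^\infty(0,1)$. Formula (A.4) below and the Cauchy–Schwarz inequality give $|\mathbb E\langle W,h\rangle|\le K\|h\|_\Gamma$ for a constant $K$. The directions $h_n$ that absorb the outliers therefore satisfy $\langle W,h_n\rangle\to1$ in probability while $\mathbb E\langle W,h_n\rangle\to0$. Hence $\mathbb E\langle W,h_n\rangle^2\to\infty$, and their cost under squared loss is unbounded.

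Suppose next that the marker is correct but the curve is recorded as $V+W$. This is model (3) with $\kappa_n=1$, $U^*=U$ and $C=-\langle W,\beta_0\rangle$. It has the form (6) with $c(t)=-\langle g_t,\beta_0\rangle$. Since $F^*=F$, absorption leaves no bias.

**Corollary 2.** *Assume A1 to A5. With probability $\varepsilon\in(0,1)$, let the curve be recorded as $V+W$, where $W$ is as in (6) and $(V,W)$ is independent of $U$. Put*
$$\mathcal E_n=|\widehat\alpha-\alpha_0|+\|\widehat\beta-\beta_0\|_\Gamma+\|\widehat F-F\|_\infty .$$

*(a) In either case of Theorem 2(a), $\mathcal E_n\to0$ almost surely. If each sample is of this kind or clean, Corollary 1 holds with the true curve $\mathrm{ROC}_v$ as the limit.*

*(b) In either case of Theorem 2(b), if $\mathbb P(\langle W,\beta_0\rangle\ne0)>0$, then $\liminf\mathcal E_n>0$ almost surely.*

In (a), the corrupted curves may form a large majority, and the average weight still tends to one. If $\Gamma$ is injective and $\mathbb P(\langle W,\beta_0\rangle\ne0)>0$, the ROC estimator is consistent although $\|\widehat\beta\|\to\infty$.

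Our last result shows how large an outlier must be before it is rejected. Let $\mathcal B_N$ be the space of splines of a fixed order $\ell\ge1$ with simple knots $i/N$.

**Theorem 3.** *Let $V$ be a fractional Brownian motion with $\nu>1/2$. In (6), take a single jump whose location has a density, and let $C=Z_1\ne0$ almost surely. Use the single space $\mathcal B_{N_n}$, where $N_n\to\infty$ and $N_n\log n=o(n)$. Assume A2, A3, A5 and (R1). Then conclusions (a) and (b) of Theorem 1 hold with $\tau$ replaced by*
$$1\quad\text{if }\ \kappa_n/N_n^{\nu-1/2}\to0,\qquad\qquad 0\quad\text{if }\ \kappa_n/N_n^{\nu-1/2}\to\infty .$$

Enlarging the basis thus increases the size of the outliers that go undetected.

## 5. Final comments

For the procedure studied here, residual weights identify bad leverage curves in the Cameron–Martin space, and they may miss all of them outside it. Under the conditions of Theorem 1 the damage to the error distribution is limited, since $\|F^\tau-F\|_\infty\le\varepsilon/2$. The slope and the residual diagnostics, however, can fail completely. Simulations that perturb only the leading principal scores have index zero, so it would be useful to complement them with shapes outside $\mathcal K$ and with random jumps.

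Our results are asymptotic and concern global minimizers, which a numerical algorithm may miss. The sequence $\bar\kappa_n$ is not explicit in general. The adaptive cut-off that Bianco et al. (2022) take from Gervini and Yohai (2002) is covered only when it satisfies our growth conditions, although the regression fit does not depend on the cut-off. Penalized estimators, estimated principal component bases and an additional nonparametric component are not treated.

## A. Proofs

We write $\theta=(a,h)=(\alpha-\alpha_0,\beta-\beta_0)$ and call $\theta$, or $h$, *feasible* if $\beta\in\mathcal S_n$. The residual of a new clean observation is $U-D$, and that of a new outlier is $U^*-D^*$, where
$$D=a+\langle V,h\rangle,\qquad D^*=a+\langle V^*,h\rangle-\kappa_nC .$$

**Lemma A.1.** *Assume A1 to A5 and let $x\in[0,1]$. Suppose that (R1) holds, or that (R2) holds with $x$ in place of $\tau$. Suppose also the following.*

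*(U) There are feasible $h_n^\circ$ and numbers $\delta_n\to0$ such that $\|h_n^\circ\|_\Gamma\to0$ and*
$$\liminf\mathbb P(|\kappa_nC-\langle V^*,h_n^\circ\rangle|\le\delta_n)\ge x .$$

*(L) If $x<1$, then along every subsequence, for all feasible $h_n$ with $\|h_n\|_\Gamma$ bounded and all $K_n=o(\kappa_n)$,*
$$\limsup\mathbb P(|\kappa_nC-\langle V^*,h_n\rangle|\le K_n)\le x .$$

*Then conclusions (a) and (b) of Theorem 1 hold with $x$ in place of $\tau$. Moreover, almost surely, the sequence of estimators satisfies*
$$a_n\to0,\qquad\|h_n\|_\Gamma\to0,\qquad\mathbb P(|D_n^*|\le\delta)\to x\ \text{ for every }\delta>0, \tag{A.1}$$
*where the probability refers to a new outlier.*

**Proof.** *Step 1: a uniform law of large numbers.* Let $\Delta_n$ be the supremum, over feasible $\theta$, of the Kolmogorov distance between the empirical and population distributions of the residuals. For each space in the list, the sets $\{(y,v):y-\alpha-\langle v,\beta\rangle\le t\}$ have VC dimension at most $d_n+2$. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Chapters 12 and 13) and a union bound give
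$$\mathbb P(\Delta_n>\eta)\le8n(n+1)^{d_n+2}e^{-n\eta^2/32}.$$
This is summable by A4, so $\Delta_n\to0$ almost surely. For a function of the residual with total variation $K$, the empirical and population means differ by at most $K\Delta_n$.

Fix an outcome on which $\Delta_n\to0$ and the conditions on $\gamma_n$ hold. The rest of the proof is deterministic, and expectations refer to new observations.

*Step 2: the population criterion.* For $k=0,1$, put $R_k(t,s)=\mathbb E\rho_k((U-t)/s)$, and define $R_k^*$ in the same way from $U^*$. These functions are continuous, even in $t$ and non-decreasing in $|t|$. They tend to one as $|t|\to\infty$ and have a unique minimum at $t=0$.

For $U^*=0$, these properties follow from A3. Otherwise, $1-\rho_k$ is a mixture of indicators of bounded symmetric intervals, and A2 makes $\mathbb P(|U-t|\le u)$ strictly decreasing in $|t|$ for each $u>0$. The same applies to $U^*$.

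Define
$$L_{k,n}(\theta,s)=(1-\varepsilon)\,\mathbb ER_k(D,s)+\varepsilon\,\mathbb ER_k^*(D^*,s),$$
$$\Lambda_k(s)=(1-\varepsilon)R_k(0,s)+\varepsilon xR_k^*(0,s)+\varepsilon(1-x).$$
The empirical average $\widehat L_{k,n}(\theta,s)$ of $\rho_k(r_i/s)$ is within $2\Delta_n$ of $L_{k,n}(\theta,s)$.

Since $U$ has a positive density, $\Lambda_0$ is continuous and strictly decreasing. The conditions on $\varepsilon$ give $\Lambda_0(0+)>b>\Lambda_0(\infty)$. Let $s_*$ be the solution of $\Lambda_0(s_*)=b$. Any sequence satisfying (A.1) has
$$L_{k,n}(\theta_n,s)\to\Lambda_k(s)\qquad(s>0,\ k=0,1). \tag{A.2}$$
We shall also use that $\sup_u|\rho_k(u/s_n)-\rho_k(u/s_*)|\to0$ whenever $s_n\to s_*$.

*Step 3: near-minimizers satisfy (A.1).* Suppose that along a subsequence the $\theta_n$ are feasible and, for $k=0$ or $k=1$,
$$\limsup L_{k,n}(\theta_n,s_*)\le\Lambda_k(s_*).$$
We first show that
$$\limsup\mathbb P(|D_n^*|\le K)\le x\quad\text{for every }K<\infty. \tag{A.3}$$
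This is trivial if $x=1$. If $x<1$, then (R1) holds, so $\kappa_n\to\infty$ and $\Lambda_k(s_*)\le b<1-\varepsilon$. If $|a_n|+\|h_n\|_\Gamma$ were unbounded, then $|D_n|\to\infty$ in probability along a further subsequence. This follows from A1 when $\|h_n\|_\Gamma\to\infty$, and from Chebyshev's inequality when $\|h_n\|_\Gamma$ stays bounded. The clean part of $L_{k,n}$ would then tend to $1-\varepsilon$, a contradiction. Thus the sequence is bounded, and (L) gives (A.3).

Put $\chi=1-R_k^*(\cdot,s_*)$. For $0<\delta<K$,
$$\mathbb E\chi(D_n^*)\le\{\chi(0)-\chi(\delta)\}\,\mathbb P(|D_n^*|\le\delta)+\chi(\delta)\,\mathbb P(|D_n^*|\le K)+\chi(K).$$
Using (A.3) and letting $K\to\infty$, we get $\limsup\mathbb E\chi(D_n^*)\le x\chi(0)$. Now
$$L_{k,n}(\theta_n,s_*)-\Lambda_k(s_*)=(1-\varepsilon)\,\mathbb E\{R_k(D_n,s_*)-R_k(0,s_*)\}+\varepsilon\{x\chi(0)-\mathbb E\chi(D_n^*)\}.$$
Both terms on the right have non-negative lower limit, so both tend to zero.

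The first term gives $D_n\to0$ in probability. By A1, $\|h_n\|_\Gamma\to0$, and hence $a_n\to0$. The second term, the bound on $\mathbb E\chi(D_n^*)$ and the inequality $\chi(\delta)<\chi(0)$ give $\liminf\mathbb P(|D_n^*|\le\delta)\ge x$. Together with (A.3), this proves (A.1) along the subsequence.

*Step 4: the scales.* Fix $s<s_*$. We claim that $\liminf_n\inf_\theta L_{0,n}(\theta,s)>b$, the infimum being over feasible $\theta$. Otherwise, as $L_{0,n}$ is non-increasing in $s$, some feasible subsequence would satisfy the hypothesis of Step 3 and have $\limsup L_{0,n}(\theta_n,s)\le b$. But (A.2) gives the limit $\Lambda_0(s)>b$. This proves the claim, and therefore
$$\liminf_n\min_S\widehat\sigma_S\ge s_* .$$

By (U), the sequence $\theta_n^\circ=(0,h_n^\circ)$ satisfies the hypothesis of Step 3, and hence (A.2). Let $S_n^\circ$ be a space in the list containing $\beta_0+h_n^\circ$. Since $\Lambda_0(s)<b$ for $s>s_*$ and $d_n=o(n)$, we obtain $\widehat\sigma_{S_n^\circ}\to s_*$.

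*Step 5: the selected estimator.* The penalty in (4) tends to zero uniformly over the list. Comparison with $S_n^\circ$ and $\theta_n^\circ$ yields
$$\limsup\ \widehat\sigma^2\,\widehat L_{1,n}(\widehat\theta,\widehat\sigma)\le s_*^2\Lambda_1(s_*).$$
By A3, $s^2\widehat L_{1,n}(\theta,s)$ is non-decreasing in $s$. We may thus replace $\widehat\sigma$ on the left by $\min(\widehat\sigma,s_*)$, which tends to $s_*$. Step 3 now shows that $\widehat\theta$ satisfies (A.1).

If $\widehat\sigma\ge s>s_*$ infinitely often, the same monotonicity and (A.2) would give $s^2\Lambda_1(s)\le s_*^2\Lambda_1(s_*)$. This is impossible: we have $s^2\rho_1(u/s)\ge s_*^2\rho_1(u/s_*)$ for all $u$, strictly for large $|u|$, and $U$ has a positive density. Hence $\widehat\sigma\to s_*$, which completes (a).

*Step 6: the weights.* Put $c_n=\gamma_n\widehat\sigma\to\infty$. Let $\varphi$ be bounded, continuous and monotone, and set $\varphi_n(u)=\varphi(u)w(u/c_n)$. The functions $\varphi_n$ have uniformly bounded variation and converge to $\varphi$ locally uniformly. By (A.1), $\mathbb E\varphi_n(U-D_n)\to\mathbb E\varphi(U)$.

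For every $\delta>0$ we have $\mathbb P(\delta<|D_n^*|\le2c_n)\to0$. When $x=1$ this follows from (A.1). When $x<1$ it follows from (A.1) and (L), because $c_n=o(\kappa_n)$. On the event $|D_n^*|>2c_n$, the weight vanishes unless $|U^*|>c_n$. As $U^*$ is independent of $D_n^*$, we conclude that $\mathbb E\varphi_n(U^*-D_n^*)\to x\,\mathbb E\varphi(U^*)$. By Step 1,
$$\frac1n\sum_iw_i\varphi(\widehat r_i)\to(1-\varepsilon)\,\mathbb E\varphi(U)+\varepsilon x\,\mathbb E\varphi(U^*).$$
These functions $\varphi$ include the constant one and determine weak convergence, so (b) follows. ∎

**Proof of Theorem 1.** We apply Lemma A.1 with $x=\tau$. Condition (L) follows from (5), because $\|h_n/\kappa_n\|_\Gamma\to0$ and $K_n/\kappa_n\to0$.

For (U), choose for each integer $m\ge1$ a function $f_m$ such that
$$\|f_m\|_\Gamma\le m^{-2},\qquad\mathbb P(|C-\langle V^*,f_m\rangle|\le m^{-2})\ge\tau-1/m .$$
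The segment $\{\beta_0+\kappa f_m:0\le\kappa\le m\}$ is compact, and the distance to $\mathcal S_n$ is a 1-Lipschitz function. By A4, there are $n_1<n_2<\cdots$ such that every point of this segment is at distance less than $1/m$ from $\mathcal S_n$ when $n\ge n_m$. Set $\bar\kappa_n=m$ for $n_m\le n<n_{m+1}$, and $\bar\kappa_n=1$ for $n<n_1$.

If $n\ge n_1$ and $\kappa_n\le\bar\kappa_n=m$, there is a feasible $h_n^\circ=\kappa_nf_m+e_n$ with $\|e_n\|\le1/m$. Then $\|h_n^\circ\|_\Gamma\to0$ and, with probability at least $\tau-1/m$,
$$|\kappa_nC-\langle V^*,h_n^\circ\rangle|\le(1+\|V^*\|)/m .$$
So (U) holds with $\delta_n=m^{-1/2}$. When $\tau=0$, (U) holds for any $\kappa_n$ by approximating $\beta_0$. This proves (a), (b) and the last assertion.

For (c), suppose that $u_n=(\widehat\beta-\beta_0)/\kappa_n$ is bounded along a subsequence. Since $\|u_n\|_\Gamma\to0$ and $\Gamma$ is injective, $u_n\to0$ weakly along it. Hence $D_n^*/\kappa_n\to-C$ for every value of $(V^*,C)$. As $\kappa_n\ge1$, (A.1) gives $\tau\le\mathbb P(|C|\le\delta)$ for every $\delta>0$. This contradicts $\tau>\mathbb P(C=0)$. ∎

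**Proof of Corollary 1.** For $v\in\mathcal K$, the bound $|\langle v,h\rangle|\le\|v\|_{\mathcal K}\|h\|_\Gamma$ gives $\widehat\mu_j(v)\to\mu_j(v)$. The function $F_H^{\tau_H}$ is strictly increasing, so its quantile function is continuous and is the pointwise limit of $\widehat F_H^{-1}$. Also, $\widehat F_D\to F_D^{\tau_D}$ uniformly, by continuity of the limit.

Thus $\widehat{\mathrm{ROC}}_v\to\mathrm{ROC}_v^\tau$ pointwise. These functions are monotone with values in $[0,1]$, and the limit is continuous with boundary values 0 and 1. The convergence is therefore uniform, and it passes to the area and the Youden index.

At a new clean curve, Theorem 1(a) gives $\widehat\mu_j(V)-\mu_j(V)\to0$ in probability. The same argument applies along almost surely convergent subsequences. ∎

**Proof of Proposition 1.** The index is the largest value of $\limsup\mathbb P(|C-\langle V^*,h_n\rangle|\le\delta_n)$ over sequences with $\|h_n\|_\Gamma\to0$ and $\delta_n\to0$. Along any such sequence, $\langle ZV'+W_0,h_n\rangle\to0$ in probability. This term can be accommodated by enlarging $\delta_n$, which proves (a).

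If $W$ is a fixed curve outside $\mathcal K$, then $\langle W,h\rangle$ takes every real value on $\{\|h\|_\Gamma\le\delta\}$. Hence $\tau=\lim_{\delta\downarrow0}\sup_c\mathbb P(|C-c|\le\delta)=\max_c\mathbb P(C=c)$, which is (b).

For (c), note that $\tau=1$ exactly when $\langle W,h_n\rangle\to C$ in probability for some sequence with $\|h_n\|_\Gamma\to0$. Given such a sequence, pass to an almost surely convergent subsequence. Egorov's theorem provides an event $E$ of probability greater than $1-\delta$ on which the convergence is uniform and $\|W\|,|C|$ are bounded. If $\mathbb E(\xi W\mathbb I_E)\in\mathcal K$, then
$$\mathbb E(\xi C\mathbb I_E)=\lim\langle\mathbb E(\xi W\mathbb I_E),h_n\rangle=0 .$$

Conversely, let $E$ be as in the statement, and consider the subspace
$$\mathcal G=\{(\Gamma^{1/2}h,\langle W,h\rangle\mathbb I_E):h\in L^2\}\subset L^2(0,1)\oplus L^2(E,\mathbb P).$$
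If $(u,\xi)\perp\mathcal G$, then $\mathbb E(\xi W\mathbb I_E)=-\Gamma^{1/2}u\in\mathcal K$, so $(u,\xi)\perp(0,C\mathbb I_E)$. Thus $(0,C\mathbb I_E)$ lies in the closure of $\mathcal G$, and $\tau\ge\mathbb P(E)>1-\delta$. ∎

From now on put $Jh(t)=\langle g_t,h\rangle$, so that $\langle W,h\rangle=\sum_{k\le M}Z_kJh(T_k)$. For jumps, $Jh(t)=\int_t^1h$.

For $N>2\ell$, let $B_1,\dots,B_{N-\ell}$ be the B-splines of order $\ell+1$ with knots $i/N$, where $B_i$ has support $[(i-1)/N,(i+\ell)/N]$. They are continuous and unimodal, with values in $[0,1]$. At most $\ell+1$ are nonzero at any point, they sum to one on $[\ell/N,1-\ell/N]$, and $B_i'\in\mathcal B_N$ (Schumaker, 1981, Chapter 4). Write $c_N=\sum_ic(i/N)B_i$.

The next lemma uses random selection, in the spirit of Maurey's argument (Pisier, 1981).

**Lemma A.2.** *Consider jumps. Let $Q$ be a probability measure on $(0,1)$, let $c$ be bounded and let $0<\delta<1$. There is $h\in\mathcal B_N$ such that*
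$$\|h\|_\Gamma^2\le K\|c\|_\infty^2\,\frac{N\omega(1/N)^2}{\delta},\qquad Q(Jh\ne c_N)\le K\delta,$$
*where $K$ depends only on $\ell$.*

**Proof.** Put $e_i=-B_i'$. Then $Je_i=B_i$, $\int e_i=0$ and $\int|e_i|\le2$. Subtracting $V(i/N)$ inside $\langle V,e_i\rangle$ and using Minkowski's inequality, we get $\|e_i\|_\Gamma\le2(\ell+1)\omega(1/N)$.

Let $\zeta_i$ be independent Bernoulli variables with mean $\delta$, and take
$$h=\sum_ic(i/N)\,(1-\zeta_i/\delta)\,e_i .$$
The coefficients are independent and centred, so
$$\mathbb E_\zeta\|h\|_\Gamma^2\le\delta^{-1}\|c\|_\infty^2\sum_i\|e_i\|_\Gamma^2 .$$
Moreover, $Jh(t)=c_N(t)$ unless $\zeta_i=1$ for some $i$ with $B_i(t)\neq0$. Hence $\mathbb E_\zeta Q(Jh\ne c_N)\le(\ell+1)\delta$. By Markov's inequality, some realization makes both quantities at most three times their means. ∎

**Proof of Theorem 2.** By Proposition 1(a), we may replace $V^*$ by $W$. Let $Q=\sum_{k\ge1}2^{-k}\mathbb P(T_k\in\cdot)$. Since $M$ is finite, convergence $Jh_n\to f$ in $Q$-measure implies $\langle W,h_n\rangle\to\sum_{k\le M}Z_kf(T_k)$ in probability.

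(a) It suffices to find $h_n$ with $\|h_n\|_\Gamma\to0$ and $Jh_n\to c$ in $Q$-measure. By a diagonal argument, the set of functions $c$ for which this is possible is closed under convergence in $Q$-measure. Real trigonometric polynomials are dense for this convergence, so we may assume that $c$ is one.

For jumps, $N\omega(1/N)^2\to0$ and $c_N\to c$ pointwise on $(0,1)$. Apply Lemma A.2 with $\delta=\delta_N\to0$ so slowly that $N\omega(1/N)^2/\delta_N\to0$.

For peaks, $(Jh)^{(m)}=\overline{g^{(m)}}\,h^{(m)}$. Thus every real trigonometric polynomial has the form $Jh$, and
$$\|h\|_\Gamma^2=\sum_m\frac{\lambda_m}{|g^{(m)}|^2}\,|(Jh)^{(m)}|^2 .$$
We use a dilation device familiar from Menshov-type theorems; see Kozma and Olevskii (2001). Given $\delta>0$, let $\psi$ be one minus a Fejér kernel of large order. Then $\psi$ has mean zero, and $|\psi-1|\le\delta$ outside the arc $[-\delta,\delta]$. Define $h_n$ by $Jh_n(t)=c(t)\psi(nt)$.

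The functions $Jh_n$ are bounded in $L^2$, and their frequencies have modulus at least $n-\deg c$. Hence $\|h_n\|_\Gamma\to0$. Since $Q$ has a density, the Riemann–Lebesgue lemma shows that its image under $t\mapsto nt \bmod 1$ tends to the uniform law. Therefore
$$\limsup_nQ\big(|Jh_n-c|>\delta\|c\|_\infty\big)\le2\delta .$$
A diagonal choice with $\delta\to0$ completes (a).

(b) For jumps and fractional Brownian motion, extend $Jh$ by zero outside $[0,1]$, and let $\mathcal F$ be the unitary Fourier transform. The covariance of $V(s)$ and $V(t)$ is a constant multiple of $\int(e^{isz}-1)(e^{-itz}-1)|z|^{-2\nu-1}dz$ (Samorodnitsky and Taqqu, 1994, Section 7.2). Integration by parts gives
$$\|h\|_\Gamma^2=k_\nu\int_{\mathbb R}|\mathcal F(Jh)(z)|^2\,|z|^{1-2\nu}\,dz,\qquad k_\nu>0. \tag{A.4}$$
For $f$ supported in $[0,1]$, we have $|\mathcal Ff|^2\le\|f\|^2/(2\pi)$. So at least half of $\|\mathcal Ff\|^2$ comes from $|z|>1$. If $\nu\le1/2$, it follows that $\|Jh\|\le K\|h\|_\Gamma$. For peaks, the same inequality follows from the identity in part (a).

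Since $Q$ has a density, in both cases
$$\|h_n\|_\Gamma\to0\quad\Longrightarrow\quad\langle W,h_n\rangle\to0\ \text{ in probability}. \tag{A.5}$$
This gives $\tau=\mathbb P(C=0)$.

(c) For Brownian motion, $\|h\|_\Gamma=\|Jh\|$. Let $Q_1$ be the law of $T_1$, and let $G$ be a Lebesgue null Borel set carrying its singular part. If $\|h_n\|_\Gamma\to0$, then $Jh_n(T_1)\mathbb I_{\{T_1\notin G\}}\to0$ in probability. Hence $\tau\le Q_1(G)$.

Conversely, approximate $c\,\mathbb I_{G\cap\{|c|\le m\}}$ in $L^2(Q_1+dt)$ by functions $f_n\in C_c^\infty(0,1)$, and take $h_n=-f_n'$. Then $Jh_n=f_n$ and $\|h_n\|_\Gamma\to0$, so $\tau\ge Q_1(G\cap\{|c|\le m\})$. Let $m\to\infty$. ∎

**Proof of Corollary 2.** In (a) we have $\tau=1$, $\kappa_n=1$ and $F^*=F$. So (R2) holds and $F^\tau=F$ is continuous. Theorem 1 and Corollary 1 give the result.

For (b), fix an outcome with $\Delta_n\to0$ and $\gamma_n\to\infty$. Since $F^*=F$, we have $L_{0,n}(\theta,s)\ge R_0(0,s)$ for every $\theta$, and $R_0(0,s)>b$ for small $s$. Thus $\liminf\widehat\sigma>0$ and $\gamma_n\widehat\sigma\to\infty$.

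Suppose that $\mathcal E_n\to0$ along a subsequence. By (A.5), $D_n\to0$ and $D_n^*\to-C$ in probability. Step 1 of Lemma A.1, applied to the functions $\varphi_n$ of Step 6, shows that $\widehat F$ converges weakly along this subsequence to
$$(1-\varepsilon)F+\varepsilon\,\mathbb P(U+C\le\cdot).$$
By A2 and the independence of $U$ and $C$, this law gives strictly less mass to $[-1,1]$ than $F$ does. This contradicts $\mathcal E_n\to0$. ∎

**Proof of Theorem 3.** Write $N=N_n$. Assumptions A1 and A4 hold, so it is enough to verify (U) and (L).

Suppose first that $\delta=\kappa_nN^{1/2-\nu}\to0$. Apply Lemma A.2 with this $\delta$, with $c=1$ and with $Q$ the law of $T_1$. We obtain $h\in\mathcal B_N$ such that $\|\kappa_nh\|_\Gamma^2\le K\delta$ and $\mathbb P(\langle W,h\rangle=C)\to1$. Let $\beta_{0,N}$ be the projection of $\beta_0$ on $\mathcal B_N$. Then $h_n^\circ=\kappa_nh+\beta_{0,N}-\beta_0$ is feasible, $\|h_n^\circ\|_\Gamma\to0$, and $\kappa_nC-\langle V^*,h_n^\circ\rangle\to0$ in probability. So (U) holds with $x=1$, and (L) is void.

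Suppose now that $\kappa_nN^{1/2-\nu}\to\infty$. Condition (U) is immediate for $x=0$. To obtain (L), we prove
$$\|J\beta\|\le KN^{\nu-1/2}\|\beta\|_\Gamma\qquad(\beta\in\mathcal B_N). \tag{A.6}$$
On each cell $I$ of length $1/N$, the function $f=J\beta$ is a polynomial of degree at most $\ell$. By rescaling and equivalence of norms,
$$\sup_I|f|^2\le KN\int_If^2,\qquad\sup_I|f'|^2\le KN^3\int_If^2 .$$
Extend $f$ by zero and let $0<u\le1/N$. Use the second bound when $t$ and $t+u$ lie in the same cell, and the first when they do not. This gives
$$\|f(\cdot+u)-f\|_{L^2(\mathbb R)}^2\le K_1Nu\|f\|^2,$$
with $K_1\ge1$ depending only on $\ell$. Apply Plancherel's identity and average over $0<u<u_0=1/(K_1N)$ to get
$$\int|\mathcal Ff(z)|^2\;2\Big(1-\frac{\sin u_0z}{u_0z}\Big)\,dz\le\frac12\|f\|^2 .$$
The factor multiplying $|\mathcal Ff|^2$ is non-negative, and it is at least one when $|z|\ge2K_1N$. Hence at least half of $\|\mathcal Ff\|^2$ comes from $|z|<2K_1N$. Since $\nu>1/2$, (A.4) yields (A.6).

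If $h_n$ is feasible and $\|h_n\|_\Gamma$ is bounded, (A.6) applied to $\beta_0+h_n$ gives $\|Jh_n\|=o(\kappa_n)$. As $T_1$ has a density, $\langle V^*,h_n\rangle/\kappa_n\to0$ in probability. Since $C\ne0$ almost surely, (L) holds with $x=0$. ∎
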